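\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,dsfont,adjustbox}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\KL}[2]{\mathrm{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\Chi}[2]{\mathrm{D}_{\chi^2}(#1\,\|\,#2)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
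\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight bounds for certifying quantum states\\ with efficient single-copy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies are needed to test whether an unknown $d$-dimensional state equals a known target of rank at most $r$, or is $\eps$-far from it in trace distance, when the copies are measured one at a time by circuits of bounded size. Each circuit may depend arbitrarily on the target and on the outcomes from earlier copies, but any computation performed during a measurement counts towards its size. For $r\ge2$, sufficiently small $\eps$, and every size bound between a fixed polynomial in $\log d$ and $\sqrt d/\log^3 d$, the worst-case sample complexity is $\Theta(\min\{r\sqrt d/\eps^2,\ r^2/\eps^2+r/\eps^4\})$. Unrestricted single-copy measurements need only $\Theta(r^{3/2}/\eps^2)$ copies, so efficiency has a polynomial cost in samples, with no computational assumption. In the same range of circuit sizes, verifying a pure target to small infidelity $\delta\ge1/\sqrt d$ takes $\Theta(1/(\delta^2\log(1/\delta)))$ copies in the worst case, instead of $\Theta(1/\delta)$.

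More generally, we find the tradeoff between the number of copies and the number of gates per copy, up to a constant factor in the former and a polylogarithmic factor in the latter. The lower bounds apply to adaptive measurements from any fixed finite set, and the matching algorithms are nonadaptive. Our method also gives a short information-theoretic proof of the known $\Omega(d^{3/2}/\eps^2)$ bound for mixedness testing with arbitrary adaptive single-copy measurements.
\end{abstract}

\section{Introduction}

\subsection{State certification and its variants}

An experimenter who sets out to prepare a state $\sigma$ usually wants to know only whether the preparation succeeded. This is the problem of \emph{state certification}, also called identity testing: given a description of $\sigma$ and copies of an unknown state $\rho$, decide whether $\rho=\sigma$ or $\norm{\rho-\sigma}_1\ge\eps$. Its sample complexity depends on the rank $r$ of the target rather than on the dimension $d$. With joint measurements, $O(r/\eps^2)$ copies suffice~\cite{BOW19}. When the copies are measured one at a time, $\Theta(r^{3/2}/\eps^2)$ copies are necessary and sufficient, even with adaptivity~\cite{BCL20,CLO22,CHLL22}. A closely related task is the \emph{verification} of a pure target, in which one must reject every state of fidelity at most $1-\delta$. Here the optimal number of copies is $\Theta(1/\delta)$, and attaining this rate with simple measurements has been a goal since the work of Pallister, Linden, and Montanaro~\cite{PLM18}.

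These single-copy rates rely on detecting weight outside the support of $\sigma$, for instance by projecting onto that support. For a general target this projection takes about $rd$ gates, which is exponential in the number of qubits. It is natural to ask whether the rates survive if each copy has to be measured by a small circuit. A hardness assumption is of no obvious use for this question, since we allow the tester unlimited classical computation to choose its circuits and to interpret their outcomes.

Lowe and Nayak~\cite{LN22} introduced a way to prove unconditional bounds in this model. There are few small circuits, so by concentration of measure a random instance can be hard for all of them at once. They showed in this way that estimating a given observable may take $\Omega(d/\eps^2)$ efficient measurements. For tomography in trace distance, on the other hand, efficient measurements are as good as arbitrary single-copy ones~\cite{LN22,CHLLS23}. They left open whether their approach has consequences for identity testing. They also asked whether the adaptive lower bound of Ref.~\cite{CHLL22} has a simpler information-theoretic proof. We answer both questions.

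\subsection{Summary of results}

Throughout, $d\ge2$ is a power of two, $1\le r\le d$, and $\eps,\delta$ are smaller than a universal constant. For $g\ge0$, let
\begin{equation}\label{eq:Phi}
\Phi(g)\coloneqq\frac{r}{\eps^2}\,\min\left\{\sqrt d,\ \ \frac{r}{\sqrt{1+k}}+\frac{1}{\lambda\eps^2+k}\right\},
\qquad k\coloneqq\min\{g/d,\ r\},
\end{equation}
where $\lambda\coloneqq1$ if $r\ge2$ and $\lambda\coloneqq\ln(1/\eps)$ if $r=1$. Our main result is that $\Phi(g)$ is the worst-case sample complexity of certifying a target of rank at most $r$ with roughly $g$ gates per copy.

We first prove that for any set of $m$ single-copy measurements, most targets that are maximally mixed on an $r$-dimensional subspace require $\Omega(\Phi(g))$ copies with $g=\ln^2(er)\ln(2m)$ (Theorem~\ref{thm:lower}). The tester may choose among the measurements adaptively and with full knowledge of the target. The bound holds even under the promise that $\rho$ has rank at most $r$. We then show that every target of rank at most $r$ can be certified nonadaptively from $O(\Phi(g))$ copies, with $(1+g)\polylog(d/\eps)$ gates per copy and no promise on $\rho$ (Theorem~\ref{thm:upper}).

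For efficient measurements the two bounds agree up to a constant factor (Corollary~\ref{cor:efficient}). In large dimension, the exponent of the rank rises from $3/2$ to $2$, and for a fixed rank $r\ge2$ the exponent of $1/\eps$ rises from $2$ to $4$. Moreover, circuits with $\sqrt d/\ln^3d$ gates do no better than circuits with $\polylog(d)$ gates.

We obtain the analogous tradeoff for verifying a pure state (Theorem~\ref{thm:pure}). For $\delta\ge1/\sqrt d$, most targets require $\Theta(1/(\delta^2\ln(1/\delta)))$ efficient single-copy measurements. Thus the $1/\delta^2$ rate of fidelity estimation by classical shadows~\cite{HKP20} can be improved for this task by a logarithmic factor, and by no more. Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{c|c|c|c}
 & Unrestricted & Efficient (this work) & $g$ gates (this work)\\ \hline
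Certification, $r\ge2$ & $\dfrac{r^{3/2}}{\eps^2}$ \cite{BCL20,CHLL22} &
$\min\Big\{\dfrac{r\sqrt d}{\eps^2},\ \dfrac{r^2}{\eps^2}+\dfrac{r}{\eps^4}\Big\}$ & $\Phi(g)$\\
Certification, $r=1$ & $\dfrac1{\eps^2}$ &
$\min\Big\{\dfrac{\sqrt d}{\eps^2},\ \dfrac{1}{\eps^4\ln(1/\eps)}\Big\}$ & $\Phi(g)$\\
Verification, $\delta\ge 1/\sqrt d$ & $\dfrac1\delta$ & $\dfrac1{\delta^2\ln(1/\delta)}$ &
$\dfrac1{\delta\,(\delta\ln(1/\delta)+\min\{g/d,1\})}$
\end{tabular}
\end{adjustbox}
\caption{\label{tab:summary}Worst-case sample complexity with adaptive single-copy measurements, up to constant factors. ``Efficient'' refers to any size bound between a fixed polynomial in $\log d$ and $\sqrt d/\ln^3d$. In the last column, $g$ is determined up to a factor polylogarithmic in $d/\eps$ or $d/\delta$.}
\end{table}

Two features of the model are essential. The $1/\delta$ rate for verification is restored if a Clifford circuit may act on $1/\delta$ copies jointly. It is also restored if amplitudes of the target may be looked up for free in the middle of a measurement. We explain both points at the end of Section~\ref{sec:circuits}.

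\paragraph{Related work}
Lower bounds for single-copy certification were initiated by Bubeck, Chen, and Li~\cite{BCL20}, and were made tight by Chen, Huang, Li, and Liu~\cite{CHLL22}. Yu~\cite{Yu21} studied identity testing with restricted measurements. Liu and Acharya~\cite{LA24a,LA24b} proved stronger lower bounds for testers that lack randomness or whose measurements have few outcomes. Their hard target is the maximally mixed state, for which small circuits are already optimal. Recent work treats joint measurements on a bounded number of copies~\cite{WC26} and the role of adaptivity for testing in fidelity~\cite{SST26}.

For pure targets, Huang, Preskill, and Soleimanifar~\cite{HPS24} and Gupta, He, and O'Donnell~\cite{GHO25} gave verification protocols that use single-qubit measurements. Their protocols with a $1/\delta$ dependence choose bases \emph{within} a copy by querying an oracle for the target. Ref.~\cite{GHO25} also proves a lower bound for product measurements without such feed-forward. Our bound allows arbitrary entangling circuits of bounded size. We are not aware of an earlier separation between efficient and unrestricted single-copy measurements for either certification or verification.

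\subsection{Overview of techniques}

We take the target to be maximally mixed on a Haar-random subspace of dimension $r$. As in Ref.~\cite{LN22}, we use tail bounds and a union bound to show that it is hard for every available measurement. Two properties are needed. First, no measurement is sensitive to a perturbation inside the support, unless the perturbation is concentrated on a few eigenvalues. Second, no measurement has many outcomes that are nearly impossible under $\sigma$. Such outcomes are what make a $1/\delta$ rate possible. Lipschitz concentration is too weak to count them at small rank, and we use the geometric Brascamp--Lieb inequality instead.

Fano's inequality does not apply to a testing problem. We draw $\rho$ from a prior, and study the posterior mean of $\rho$ given the outcomes so far. This state governs the next outcome, so it is enough to show that no available measurement tells it apart from the target. We use two priors.

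The first prior rotates the support by an angle of order $\eps$ in a random direction. Its mean is a depolarized version of $\sigma$, with noise of order $\eps^2$, which is hard to detect by the second property above. To show that the posterior mean hardly moves, we bound the mutual information between the state and the outcomes, and then apply a transport inequality. This gives the term $1/(\lambda\eps^2+k)$ in Eq.~\eqref{eq:Phi}.

The second prior adds a truncated Gaussian matrix inside the support, as in Ref.~\cite{CHLL22}. That work controls a matrix martingale in the Frobenius norm. This does not suffice for the tradeoff, because a tester with about $d$ gates can aim its measurement at one eigenvector of the posterior mean. Using integration by parts and log-concavity, we bound the shift in the posterior mean in the Schatten $4$-norm and in the spectral norm. This gives the term $r/\sqrt{1+k}$.

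The algorithms test separately for changes inside the support and for weight outside it. For the latter, we use volume sampling to write the projector onto the kernel of $\sigma$, up to scaling, as an average of projectors with small circuits.

\section{Preliminaries}

\subsection{Mathematical background}

The letters $c,C$ denote positive universal constants whose values may change from line to line. Logarithms are natural.

\paragraph{Operators.}
We write $\norm{\cdot}_1$, $\fnorm{\cdot}$, and $\norm{\cdot}$ for the trace, Frobenius, and spectral norms, and $|\cdot|$ for the Euclidean norm of a vector. Lipschitz constants refer to the Frobenius norm. For a Hermitian $r\times r$ matrix $X$, let $\norm{X}_{(p)}\coloneqq(\Tr|X|^p/r)^{1/p}$, so that $\norm{X}_{(\infty)}=\norm X$. If $-F\preceq E\preceq F$, then $\norm E_{(p)}\le\norm F_{(p)}$, as one sees by comparing diagonals in an eigenbasis of $E$. For unit vectors $u_l$ and weights $\alpha_l\ge0$, we have
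\begin{equation}\label{eq:positive-map}
\Big\lVert\sum_l\alpha_l\,(u_l^\dag Xu_l)\,u_lu_l^\dag\Big\rVert_{(p)}\le\Big\lVert\sum_l\alpha_l\,u_lu_l^\dag\Big\rVert\cdot\norm X_{(p)}.
\end{equation}
Indeed, the map on the left is completely positive and self-adjoint. This gives the cases $p=\infty$ and $p=1$, and the others follow by interpolation.

\paragraph{Haar measure.}
If $u$ is a uniformly random unit vector in $\C^D$ and $X$ is Hermitian, then
\begin{equation}\label{eq:moments}
\E\,(u^\dag Xu)^t=\frac{1}{D(D+1)\cdots(D+t-1)}\sum_{\pi\in S_t}\ \prod_{\text{cycles }\tau\text{ of }\pi}\Tr X^{|\tau|}.
\end{equation}
In particular, if $X$ is a projector of rank $r$, then $u^\dag Xu$ has mean $r/D$ and variance at most $r/D^2$.

The Haar measure on $\mathsf U(D)$ satisfies a log-Sobolev inequality with constant $O(1/D)$~\cite{MM13}. We use two consequences, the second of which is due to Otto and Villani~\cite{OV00}.

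\begin{fact}\label{fact:haar}
Let $U\in\mathsf U(D)$ be Haar-random.
\begin{enumerate}
\item[(i)] If $F$ is $L$-Lipschitz, then $\Pr[F(U)\ge\E F(U)+t]\le\exp(-cDt^2/L^2)$ for all $t>0$.
\item[(ii)] For every distribution $\nu$ on $\mathsf U(D)$, there is a coupling of $U'\sim\nu$ with $U$ such that $\E\fnorm{U'-U}^2\le(C/D)\,\KL{\nu}{\mathrm{Haar}}$.
\end{enumerate}
\end{fact}

\paragraph{Gaussian measure.}
We need two inequalities that bear the names of Brascamp and Lieb. See Ref.~\cite{BL76} for the first and Ref.~\cite{Bar98} for the second.

\begin{fact}\label{fact:BL}
The following hold in a finite-dimensional real Euclidean space.
\begin{enumerate}
\item[(i)] If the density of $X$ is $\exp(-|X|^2/2v)$ times a log-concave function, then $\Var\langle A,X\rangle\le v|A|^2$ for every vector $A$.
\item[(ii)] Let $P_z$ be orthogonal projections and $\alpha_z>0$, with $\sum_z\alpha_zP_z=\one$. If $Z$ is a standard Gaussian vector and $F_z\ge0$ are measurable, then $\E\prod_zF_z(P_zZ)^{\alpha_z}\le\prod_z(\E F_z(P_zZ))^{\alpha_z}$.
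\end{enumerate}
\end{fact}

\paragraph{Information theory.}
Besides the total variation distance $\TV$ and the KL-divergence, we use $\Chi pq\coloneqq\sum_z(p_z-q_z)^2/q_z$ and the squared Hellinger distance $h^2(p,q)\coloneqq\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$. The latter is jointly convex, and $\TV(p,q)^2\le h^2(p,q)\le\Chi pq$. The following is a variant of the chain rule for Hellinger distance~\cite{Jay09}.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be distributions on sequences $(z_1,\dots,z_n)$. Let $p_i,q_i$ be their conditional distributions for $z_i$ given $z_{<i}$, and let $\eta\coloneqq\E_P\sum_ih^2(p_i,q_i)$. Then $\TV(P,Q)\le\sqrt{2\eta}+2\eta$. In particular, $\TV(P,Q)\le1/10$ if $\eta\le10^{-3}$.
\end{lemma}
\begin{proof}
Let $R_i\coloneqq\sqrt{Q(z_{\le i})/P(z_{\le i})}$, so that $\E_P[R_i\mid z_{<i}]=R_{i-1}(1-h^2(p_i,q_i)/2)$. Let $T$ be the first $i$ with $R_i\ge2$, or $n$ if there is none. Then $\E_PR_T\ge1-\eta$. Hence the laws $P_T,Q_T$ of the stopped sequence satisfy $h^2(P_T,Q_T)=2-2\E_PR_T\le2\eta$. Also, $P(T<n)\le\E_P(R_T-1)^2\le h^2(P_T,Q_T)$. The claim follows from $\TV(P,Q)\le\TV(P_T,Q_T)+P(T<n)$.
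\end{proof}

\subsection{Single-copy measurements}\label{sec:model}

A measurement $\cM$ is a POVM on $\C^d$ with finitely many outcomes, and $\cM(\rho)$ is its outcome distribution on the state $\rho$. A \emph{tester} measures $n$ copies of $\rho$ in turn, and then accepts or rejects. Its choice of each measurement may depend on the target, on random coins, and on all earlier outcomes. It is \emph{nonadaptive} if the choices do not depend on the outcomes. A measurement \emph{has $G$ gates} if it consists of a Clifford$+T$ circuit with at most $G$ gates, acting on the copy and on fresh ancillas, followed by a measurement in the standard basis.

\begin{definition}
A tester \emph{certifies} $\sigma$ if it accepts $\rho=\sigma$ with probability at least $2/3$, and rejects every $\rho$ with $\norm{\rho-\sigma}_1\ge\eps$ with probability at least $2/3$. It \emph{verifies} a pure state $\sigma$ if the same holds with the condition $\Tr(\rho\sigma)\le1-\delta$ in place of $\norm{\rho-\sigma}_1\ge\eps$.
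\end{definition}

For the lower bounds, we fix a set $\cF$ of $m$ measurements from which the tester must choose. Refining a measurement only helps the tester. We therefore assume that each $\cM\in\cF$ has the form $(f_zf_z^\dag)_z$, for nonzero vectors $f_z$ with $\sum_zf_zf_z^\dag=\one$.

For a deterministic choice of measurements, let $P_\rho$ be the distribution of the sequence of outcomes. Suppose that a random state $\rho$ is $\eps$-far from $\sigma$ with probability at least $0.9$, and that
\begin{equation}\label{eq:goal}
\TV(\E_\rho P_\rho,\ P_\sigma)\le1/5
\end{equation}
for every deterministic adaptive strategy with $n$ copies. Then $n$ copies do not suffice to certify $\sigma$. This follows by averaging over the coins of the tester, since $0.9\cdot\frac23-\frac13>\frac15$.

\section{Construction of hard targets}\label{sec:targets}

Let $V\in\C^{d\times r}$ consist of the first $r$ columns of a Haar-random unitary operator, and let
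\[
\sigma\coloneqq VV^\dag/r .
\]
For a measurement $\cM=(f_zf_z^\dag)_z$, put $a_z\coloneqq V^\dag f_z$. Then $\sum_za_za_z^\dag=\one_r$, and outcome $z$ has probability $|a_z|^2/r$ under $\sigma$. If $a'_z$ is defined in the same way from another matrix $V'$, then
\begin{equation}\label{eq:frame}
\sum_z|a_z-a'_z|^2=\fnorm{V-V'}^2.
\end{equation}
When $a_z\ne0$, let $u_z\coloneqq a_z/|a_z|$. We define a seminorm on Hermitian $r\times r$ matrices by
\[
|X|_\cM^2\coloneqq\sum_{z:\,a_z\ne0}|a_z|^2\,(u_z^\dag X_0u_z)^2,\qquad X_0\coloneqq X-\frac{\Tr X}{r}\one .
\]
It describes the sensitivity of $\cM$ to perturbations inside the support. For traceless $X$ with $\norm X\le1$, the state $\rho_X\coloneqq V(\one+X)V^\dag/r$ satisfies
\begin{equation}\label{eq:chi-seminorm}
\Chi{\cM(\rho_X)}{\cM(\sigma)}=|X|_\cM^2/r .
\end{equation}
Since $(u^\dag X_0u)^2\le u^\dag X_0^2u$, we always have
\begin{equation}\label{eq:trivial}
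|X|_\cM^2\le\fnorm X^2\le r\norm X_{(4)}^2 .
\end{equation}
A random target satisfies a stronger inequality, uniformly in $X$. The uniformity matters because we apply it to a matrix that depends on $V$ and on the outcomes.

\begin{lemma}\label{lem:inside}
With probability at least $0.95$ over $V$, every $\cM\in\cF$ and every Hermitian $X$ satisfy
\[
|X|_\cM\le C\Big(1+\frac r{\sqrt d}\Big)\norm X_{(4)}+C\sqrt{\frac{\ln(2m)}d}\,\norm X .
\]
\end{lemma}
\begin{proof}
For $1\le j\le r$, let $T_j$ be the set of Hermitian matrices with rank at most $j$ and norm at most $1$. Fix $\cM$ and $X\in T_j$. The vector $u_z$ is uniformly distributed and independent of $|a_z|$. By Eq.~\eqref{eq:moments}, $\E|X|_\cM^2=\fnorm{X_0}^2/(r+1)\le j/r$. The function $a\mapsto a^\dag X_0a/|a|$ has gradient of norm at most $3\norm{X_0}\le6$. By Eq.~\eqref{eq:frame}, $|X|_\cM$ is therefore a $6$-Lipschitz function of $V$.

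Every element of $T_j$ has the form $B\Lambda B^\dag$, where $B$ is an $r\times j$ isometry and $\Lambda$ is diagonal with norm at most $1$. Applying the volume bound to each factor gives a $\frac14$-net of $T_j$ in spectral norm, contained in $T_j$, of size $e^{Cjr}$. We apply Fact~\ref{fact:haar}(i) and a union bound over $\cM$, $j$, and the nets. With probability at least $0.95$, all the net points satisfy
\begin{equation}\label{eq:rank-j}
|X|_\cM\le\sqrt{\frac jr}+C\sqrt{\frac{jr+\ln(2m)}d}\le C\Big(1+\frac r{\sqrt d}\Big)\sqrt{\frac jr}+C\sqrt{\frac{\ln(2m)}d}.
\end{equation}
Any $X\in T_j$ differs from a net point by a matrix of rank at most $2j$ and norm at most $\frac14$. This difference equals $\frac14(Y_1+Y_2)$ for some $Y_1,Y_2\in T_j$. So the supremum of $|\cdot|_\cM$ over $T_j$ is at most twice its maximum over the net, and the final bound in Eq.~\eqref{eq:rank-j} holds on all of $T_j$ after doubling $C$.

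Now let $X$ have singular values $s_1\ge\dots\ge s_r$, and put $s_{r+1}\coloneqq0$. Its spectral decomposition gives $X=\sum_j(s_j-s_{j+1})X_j$ with $X_j\in T_j$. We have $\sum_j(s_j-s_{j+1})=\norm X$. Since $s_j\le(r/j)^{1/4}\norm X_{(4)}$, we also have
\[
\sum_j(s_j-s_{j+1})\sqrt{\frac jr}\le\sum_j\frac{s_j}{\sqrt{jr}}\le\norm X_{(4)}\,r^{-1/4}\sum_{j\le r}j^{-3/4}\le4\norm X_{(4)} .
\]
The lemma follows from the triangle inequality.
\end{proof}

Next we consider depolarizing noise of strength $t$. If $r\le d/2$, the projector onto the support of $\sigma$ detects such noise with probability of order $t$. The measurements in $\cF$ typically do much worse.

\begin{lemma}\label{lem:outside}
Fix $t\in(0,1/2]$, and let $\sigma_t\coloneqq(1-t)\sigma+t\one/d$. Let $\lambda_t\coloneqq\ln(1/t)$ if $r=1$, and $\lambda_t\coloneqq1$ otherwise. With probability at least $0.95$ over $V$, every $\cM\in\cF$ satisfies
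\[
h^2\big(\cM(\sigma),\cM(\sigma_t)\big)\le\frac{Ct}r\Big(\lambda_tt+\frac{\ln(2m)}d\Big).
\]
\end{lemma}
\begin{proof}
Let $w_z\coloneqq|f_z|^2/d$, and write the probability of $z$ under $\sigma$ as $w_zx_z$. Its probability under $\sigma_t$ is $w_z((1-t)x_z+t)$, so
\begin{equation}\label{eq:split}
h^2\big(\cM(\sigma),\cM(\sigma_t)\big)\le t^2\sum_zw_z\frac{(1-x_z)^2}{x_z+t}.
\end{equation}
We realize $V$ as $Z(Z^\dag Z)^{-1/2}$, where $Z$ is a $d\times r$ matrix of independent standard complex Gaussians. There is a constant $C_0\ge1$ such that $\norm Z^2\le C_0d$ with probability at least $0.99$~\cite{Ver18}. We split the sum in Eq.~\eqref{eq:split} at $x_0\coloneqq1/(10C_0)$.

\emph{Outcomes with $x_z\ge x_0$.} Here $(1-x_z)^2/x_z\le C(1-\sqrt{x_z})^2$. These outcomes contribute at most $Ct^2F(V)^2$, where $F(V)\coloneqq h(\cM(\sigma),w)$. By Eq.~\eqref{eq:frame}, $F$ is $r^{-1/2}$-Lipschitz. Each $x_z$ has mean $1$ and variance at most $1/r$, so $\E F^2\le1/r$. By Fact~\ref{fact:haar}(i), with probability at least $0.99$ we have $F^2\le C(1+\ln(2m)/d)/r$ for all $\cM\in\cF$. This contribution is within the claimed bound.

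\emph{Outcomes with $x_z<x_0$.} Let $y_z\coloneqq|Z^\dag f_z|^2/(r|f_z|^2)$. Each $y_z$ has density $r^ry^{r-1}e^{-ry}/(r-1)!$. When $\norm Z^2\le C_0d$, we have $y_z\le C_0x_z$. These outcomes then contribute at most
\begin{equation}\label{eq:dark-part}
\frac{C_0t}d\sum_z|f_z|^2\,\varphi(y_z),\qquad\text{where}\quad\varphi(y)\coloneqq\frac t{y+t}\,\mathbf 1[y<0.1]\in[0,1].
\end{equation}
For $r=1$ we have $\E\varphi(y_z)\le t\ln(1+0.1/t)\le t\lambda_t$. For $r\ge2$,
\[
\E\varphi(y_z)\le\frac{t\,r^r}{(r-1)!}\int_0^{0.1}y^{r-2}\,dy\le20\,t\,(e/10)^r .
\]
Since $e^2<10$, in both cases $\E e^{r\varphi(y_z)}\le1+e^r\E\varphi(y_z)\le\exp(Ct\lambda_t)$.

The variables $y_z$ need not be independent. However, $y_z$ is a function of the orthogonal projection $f_zf_z^\dag Z/|f_z|^2$ of $Z$. With weights $|f_z|^2$, these projections sum to the identity, and the weights sum to $d$. Fact~\ref{fact:BL}(ii) therefore gives
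\[
\E\exp\Big(r\sum_z|f_z|^2\varphi(y_z)\Big)\le\exp(Cdt\lambda_t).
\]
By Markov's inequality and a union bound, with probability at least $0.99$ every $\cM\in\cF$ satisfies $\sum_z|f_z|^2\varphi(y_z)\le(Cdt\lambda_t+\ln(100m))/r$. Substituting into Eq.~\eqref{eq:dark-part} completes the proof.
\end{proof}

\section{Lower bounds for certification with adaptive measurements}

\subsection{From mutual information to indistinguishability}

The next proposition places no restriction on the single-copy measurements. It says that a random state which depends smoothly on a Haar-random unitary operator is hard to distinguish from its mean.

\begin{proposition}\label{prop:transport}
Let $U\mapsto W_U$ be an $L$-Lipschitz map from $\mathsf U(D)$ to matrices of unit Frobenius norm. Let $\rho_U\coloneqq W_UW_U^\dag$, and let $\omega\coloneqq\E\rho_U$ for Haar-random $U$. Suppose that $\rho_U\preceq2D\omega$ for all $U$, and that
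\[
\E\,\Chi{\cM(\rho_U)}{\cM(\omega)}\le3L^2
\]
for every measurement $\cM$ with rank-one operators. If $n\le c\sqrt D/L^2$, then $\TV(\E P_{\rho_U},P_\omega)\le1/10$ for every adaptive strategy.
\end{proposition}
\begin{proof}
We may assume that the strategy uses rank-one operators. Run it on $\rho_U$ for Haar-random $U$. Let $\nu_i$ be the posterior distribution of $U$ after $i$ outcomes. The mutual information between $U$ and these outcomes is $I_i=\E\KL{\nu_i}{\mathrm{Haar}}$.

Condition on the first $i-1$ outcomes, which fixes the next measurement $\cM$. Write $p_U\coloneqq\cM(\rho_U)$ and $q\coloneqq\cM(\omega)$, and discard the outcomes with $q(z)=0$. The next outcome has distribution $\bar p\coloneqq\E_{U'\sim\nu_{i-1}}p_{U'}$. Since $\sqrt{p_U(z)}=|W_U^\dag f_z|$, we have, as in Eq.~\eqref{eq:frame},
\begin{equation}\label{eq:h-lip}
h(p_U,p_{U'})\le\fnorm{W_U-W_{U'}}\le L\fnorm{U-U'} .
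\end{equation}

We first bound the growth of $I_i$. For $x\ge0$ we have $x\ln x-x+1\le C(x^{2/3}-1)^2$, because the ratio of the two sides extends continuously to $[0,\infty)$ and vanishes at infinity. Hence $\KL{p_U}q\le CF(U)^2$, where
\[
F(U)\coloneqq\Big(\sum_zq(z)\big((p_U(z)/q(z))^{2/3}-1\big)^2\Big)^{1/2}.
\]
As $|x^{2/3}-1|\le|x-1|$, the Haar average of $F^2$ is at most $3L^2$. On $[0,\sqrt{2D}]$, the function $s\mapsto s^{4/3}$ has derivative at most $CD^{1/6}$. So $F$ is $CD^{1/6}L$-Lipschitz by Eq.~\eqref{eq:h-lip}. The coupling in Fact~\ref{fact:haar}(ii) now gives
\[
\E_{U'\sim\nu_{i-1}}F(U')^2\le6L^2+CD^{-2/3}L^2\,\KL{\nu_{i-1}}{\mathrm{Haar}} .
\]
The information in the next outcome is $\E_{U'}\KL{p_{U'}}{\bar p}$, which is at most $\E_{U'}\KL{p_{U'}}q$. Averaging over the earlier outcomes, we obtain
\[
I_i-I_{i-1}\le C_1L^2\big(1+D^{-2/3}I_{i-1}\big)
\]
for a universal constant $C_1$. If $2C_1nL^2\le\sqrt D$, induction gives $I_i\le2C_1iL^2\le D^{2/3}$ for all $i\le n$.

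We use the same coupling a second time. By joint convexity and Eq.~\eqref{eq:h-lip},
\[
h^2(\bar p,q)\le\E\,h^2(p_{U'},p_U)\le\frac{CL^2}D\,\KL{\nu_{i-1}}{\mathrm{Haar}} .
\]
The expected sum of these quantities over all steps is at most $Cn^2L^4/D$. For small enough $c$ this is at most $10^{-3}$, and Lemma~\ref{lem:chain} applies.
\end{proof}

As a first application, we recover the bound of Chen, Huang, Li, and Liu.

\begin{corollary}[\cite{CHLL22}]
Certifying $\one/d$ with arbitrary adaptive single-copy measurements requires $\Omega(d^{3/2}/\eps^2)$ copies.
\end{corollary}
\begin{proof}
Let $R$ be a traceless diagonal matrix with entries $\pm1$, and let $\rho_U\coloneqq(\one+\eps URU^\dag)/d$. These states are $\eps$-far from their mean $\one/d$, and $\rho_U\preceq2\one/d$. The square root $W_U$ of $\rho_U$ equals $(\alpha\one+\beta URU^\dag)/\sqrt d$ for scalars $\alpha,\beta$ with $0\le\beta\le\eps$. We may thus take $L=2\eps/\sqrt d$. By Eq.~\eqref{eq:moments}, the expected $\chi^2$-divergence is $\eps^2/(d+1)$. Apply Proposition~\ref{prop:transport} with $D=d$.
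\end{proof}

\subsection{Rotations of the support}

\begin{proposition}\label{prop:rotation}
Let $r\le d/2$. With probability at least $0.95$ over $V$, certifying $\sigma$ with measurements from $\cF$ requires at least
\[
\frac{c\,r}{\eps^2}\,\min\left\{\sqrt d,\ \frac1{\lambda\eps^2+\ln(2m)/d}\right\}
\]
copies, even if the unknown state has rank $r$.
\end{proposition}
\begin{proof}
Let $\theta\coloneqq\eps^2/4$ and $D\coloneqq d-r\ge r$. Let $V_\perp\in\C^{d\times D}$ be an isometry onto the kernel of $\sigma$. For $U\in\mathsf U(D)$, let $B_U$ consist of its first $r$ columns, and define
\[
W_U\coloneqq\frac1{\sqrt r}\big(\sqrt{1-\theta}\,V+\sqrt\theta\,V_\perp B_U\big),\qquad\rho_U\coloneqq W_UW_U^\dag .
\]
The state $\rho_U$ is obtained by rotating the $r$ columns of $V$ in mutually orthogonal planes. It has rank $r$, and $\norm{\rho_U-\sigma}_1=2\sqrt\theta=\eps$. Its mean is
\[
\omega=(1-\theta)\sigma+\theta\,V_\perp V_\perp^\dag/D=\sigma_t,\qquad t\coloneqq\theta d/D\in[\theta,2\theta].
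\]

We check the hypotheses of Proposition~\ref{prop:transport} with $L=\sqrt{\theta/r}$. The Lipschitz bound is immediate, and $\rho_U\preceq2(1-\theta)\sigma+2\theta V_\perp V_\perp^\dag/r\preceq2D\omega$. For a measurement vector $f$, put $a\coloneqq V^\dag f$ and $b\coloneqq V_\perp^\dag f$. The probability of this outcome under $\omega$ is $q=(1-\theta)|a|^2/r+\theta|b|^2/D$. Its probability $p_U$ under $\rho_U$ satisfies
\[
p_U-q=\frac{2\sqrt{\theta(1-\theta)}}r\operatorname{Re}(a^\dag B_U^\dag b)+\theta\Big(\frac{|B_U^\dag b|^2}r-\frac{|b|^2}D\Big).
\]
The two terms are uncorrelated, by the symmetry $U\mapsto-U$. Their second moments are at most $2\theta(1-\theta)|a|^2|b|^2/(r^2D)$ and $\theta^2|b|^4/(rD^2)$. Dividing these by the first and second summands of $q$, respectively, gives $\E(p_U-q)^2/q\le3\theta|b|^2/(rD)$. The values $|b|^2$ sum to $D$ over the outcomes, so the expected $\chi^2$-divergence is at most $3L^2$.

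It follows that $\TV(\E P_{\rho_U},P_{\sigma_t})\le1/10$ when $n\le cr\sqrt d/\eps^2$. Now suppose that $V$ satisfies Lemma~\ref{lem:outside} for this $t$, and note that $\lambda_t\le C\lambda$. By Lemma~\ref{lem:chain}, $\TV(P_{\sigma_t},P_\sigma)\le1/10$ when $n\le cr\eps^{-2}/(\lambda\eps^2+\ln(2m)/d)$. If both conditions hold, we obtain Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Perturbations within the support}

In this subsection $r\ge2$. We work in the real space of traceless Hermitian $r\times r$ matrices, with the Frobenius inner product. The unknown state is $\rho_X=V(\one+X)V^\dag/r$, where $X$ has density proportional to
\begin{equation}\label{eq:prior}
\exp\big(-\fnorm X^2/2v\big)\,\beta(X)^2,\qquad\beta(X)\coloneqq\min\big\{1,\ (2-4\norm X)_+\big\},\qquad v\coloneqq\frac{C_2\eps^2}r .
\end{equation}
The cutoff $\beta$ is $4$-Lipschitz. It is concave on the ball $\norm X\le1/2$ and vanishes outside it.

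Without the cutoff, with probability at least $0.99$ we have both $\norm X\le C\sqrt{vr}$ and $\fnorm X^2\ge cvr^2$~\cite{Ver18}. On this event,
\[
\norm{\rho_X-\sigma}_1=\frac{\norm X_1}r\ge\frac{\fnorm X^2}{r\norm X}\ge c\sqrt{vr}.
\]
We fix $C_2$ so that the right side is at least $\eps$. For small $\eps$, we have $\beta=1$ on the same event. Consequently, $\rho_X$ is $\eps$-far from $\sigma$ with probability at least $0.99$ under the prior~\eqref{eq:prior}. The Gaussian average of $\beta^2$ is also at least $0.99$. Since $\beta^2\fnorm{\nabla\ln\beta^2}^2=4\fnorm{\nabla\beta}^2\le64$, the prior satisfies
\begin{equation}\label{eq:cutoff}
\E\fnorm{\nabla\ln\beta(X)^2}^2\le65 .
\end{equation}

Let $\mu_i$ be the posterior mean of $X$ after $i$ outcomes. The following lemma shows that, up to a logarithm, its largest eigenvalue obeys the same bound as a typical one.

\begin{lemma}\label{lem:posterior}
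Let $s\coloneqq\sqrt{n/r}$, and suppose that $s\ge\ln(er)$ and $vs^2\le1/26$. For every adaptive strategy with rank-one operators and every $i\le n$,
\[
\E\norm{\mu_i}_{(4)}^2\le Cv^2s^2\qquad\text{and}\qquad\E\norm{\mu_i}^2\le Cv^2s^2\ln^2(er),
\]
where the outcomes are distributed according to $\E_XP_{\rho_X}$.
\end{lemma}
\begin{proof}
Let $u_l\in\C^r$ be the unit vector associated with the $l$th outcome, as in Section~\ref{sec:targets}. (Outcomes with $a_z=0$ do not occur.) Define
\[
A_l\coloneqq u_lu_l^\dag-\one/r,\qquad x_l\coloneqq\Tr(A_lX)=u_l^\dag Xu_l,\qquad S_i\coloneqq\sum_{l\le i}A_l,\qquad B_i\coloneqq\sum_{l\le i}u_lu_l^\dag .
\]
Let $p\in\{4,\infty\}$, and write $\E_i$ for expectation under the posterior after $i$ outcomes.

\emph{Step 1: the posterior mean is close to $vS_i$.} The posterior density is proportional to the function in Eq.~\eqref{eq:prior} times $\prod_{l\le i}(1+x_l)$. It is Lipschitz and compactly supported, so its gradient integrates to zero. This reads
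\begin{equation}\label{eq:stein}
\mu_i=v\sum_{l\le i}\E_i\Big[\frac1{1+x_l}\Big]A_l+v\,\xi_i,\qquad\xi_i\coloneqq\E_i\nabla\ln\beta(X)^2 .
\end{equation}
By Eq.~\eqref{eq:cutoff} and Jensen's inequality, $\E\fnorm{\xi_i}^2\le65$.

The cutoff and the likelihood are log-concave. By Fact~\ref{fact:BL}(i), the posterior variance of $x_l$ is therefore at most $v$. Using $|x_l|\le1/2$ and $\frac1{1+x}=1-x+\frac{x^2}{1+x}$, we find that $e_l\coloneqq\E_i[1/(1+x_l)]-1$ satisfies
\[
|e_l|\le|\E_ix_l|+2(\E_ix_l)^2+2v\le2\,u_l^\dag\big(|\mu_i|+v\one\big)u_l .
\]
So $\sum_le_lu_lu_l^\dag$ lies between $-F$ and $F$, where $F\coloneqq2\sum_l\big(u_l^\dag(|\mu_i|+v\one)u_l\big)u_lu_l^\dag$. We bound $F$ by Eq.~\eqref{eq:positive-map}. Passing to the traceless part $\sum_le_lA_l$ at most doubles the norm. Eq.~\eqref{eq:stein} then gives
\begin{equation}\label{eq:self}
\norm{\mu_i}_{(p)}\le v\norm{S_i}_{(p)}+4v\norm{B_i}\big(\norm{\mu_i}_{(p)}+v\big)+v\fnorm{\xi_i}.
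\end{equation}

\emph{Step 2: $S_i$ is close to a martingale.} Given the first $l-1$ outcomes, the next one equals $z$ with probability $|a_z|^2(1+u_z^\dag\mu_{l-1}u_z)/r$. The conditional mean of $u_lu_l^\dag$ is thus $(\one+H_l)/r$, where
\[
H_l\coloneqq\sum_z|a_z|^2(u_z^\dag\mu_{l-1}u_z)\,u_zu_z^\dag .
\]
By Eq.~\eqref{eq:positive-map}, $\norm{H_l}_{(p)}\le\norm{\mu_{l-1}}_{(p)}\le1/2$. We may therefore write
\begin{equation}\label{eq:doob}
S_i=K_i+\frac1r\sum_{l\le i}H_l,
\end{equation}
where $K_i$ is a martingale. Its increments have norm at most $1$ and conditional second moment at most $2\one/r$.

We bound $K_i$ by the method of Ahlswede and Winter~\cite{AW02}. The Golden--Thompson inequality, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives $\E\Tr e^{\tau K_i}\le r\,e^{2n\tau^2/r}$ for $|\tau|\le1$. Taking $\tau=\pm1/s$, we get $\E\Tr e^{|K_i|/s}\le2e^2r$. In particular, $\Pr[\norm{K_i}\ge ys]\le2e^2re^{-y}$. Put $Y_i\coloneqq(\norm{K_i}-s^2)_+$. Since $re^{-s}\le1$, these bounds imply
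\begin{equation}\label{eq:K}
\E\norm{K_i}_{(4)}^2\le Cs^2,\qquad\E\norm{K_i}^2\le Cs^2\ln^2(er),\qquad\E Y_i^2\le Cs^2 .
\end{equation}
Moreover, $\norm{B_i}\le2n/r+\norm{K_i}\le3s^2+Y_i$.

\emph{Step 3: closing the estimate.} We substitute these bounds into Eq.~\eqref{eq:self}. In the term containing $Y_i$, we use $\norm{\mu_i}_{(p)}+v\le1$. The result is
\[
\norm{\mu_i}_{(p)}\le v\norm{K_i}_{(p)}+\frac vr\sum_{l\le i}\norm{\mu_{l-1}}_{(p)}+12vs^2\norm{\mu_i}_{(p)}+12v^2s^2+4vY_i+v\fnorm{\xi_i}.
\]
Let $M_p\coloneqq\max_{0\le i\le n}(\E\norm{\mu_i}_{(p)}^2)^{1/2}$. The triangle inequality in $L^2$ yields
\[
M_p\le v\max_i\big(\E\norm{K_i}_{(p)}^2\big)^{1/2}+13vs^2M_p+Cvs .
\]
Since $13vs^2\le1/2$, the lemma follows from Eq.~\eqref{eq:K}.
\end{proof}

\begin{proposition}\label{prop:inside}
Let $r\ge2$, and let $\kappa\coloneqq\min\{r,\ 1+r^2/d+\ln^2(er)\ln(2m)/d\}$. With probability at least $0.95$ over $V$, certifying $\sigma$ with measurements from $\cF$ requires at least $cr^2/(\sqrt\kappa\,\eps^2)$ copies, even if the unknown state has rank $r$.
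\end{proposition}
\begin{proof}
Suppose that $V$ satisfies Lemma~\ref{lem:inside}. Since a tester may ignore copies, it suffices to rule out $n=\lfloor c_1r^2/(\sqrt\kappa\,\eps^2)\rfloor$ for a small constant $c_1$. We have $vs^2=C_2\eps^2n/r^2\le1/26$ if $c_1$ is small. Once $c_1$ is fixed, $\kappa\le r$ implies that $n\ge r\ln^2(er)$ for all sufficiently small $\eps$. So Lemma~\ref{lem:posterior} applies.

Given the first $i-1$ outcomes, the next one has distribution $\cM(\rho_{\mu_{i-1}})$ under $\E_XP_{\rho_X}$ and $\cM(\sigma)$ under $P_\sigma$, for some $\cM\in\cF$. By Eq.~\eqref{eq:chi-seminorm}, their squared Hellinger distance is at most $|\mu_{i-1}|_\cM^2/r$. Lemma~\ref{lem:inside}, Eq.~\eqref{eq:trivial}, and Lemma~\ref{lem:posterior} give
\[
\E\max_{\cM\in\cF}|\mu_{i-1}|_\cM^2\le C\kappa v^2s^2 .
\]
The quantity $\eta$ in Lemma~\ref{lem:chain} is therefore at most
\[
\frac{Cn\kappa v^2s^2}r\le\frac{C\kappa n^2\eps^4}{r^4}\le Cc_1^2 ,
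\]
where $C$ does not depend on $c_1$. For small $c_1$, Eq.~\eqref{eq:goal} follows.
\end{proof}

\subsection{Sample complexity for a finite set of measurements}

We now combine the two families of alternatives.

\begin{theorem}\label{thm:lower}
Let $\eps$ be smaller than a universal constant, and let $\cF$ be any set of $m$ measurements on $\C^d$. Let $\sigma$ be maximally mixed on a Haar-random $r$-dimensional subspace. With probability at least $0.9$ over $\sigma$, every adaptive single-copy tester that certifies $\sigma$ using measurements from $\cF$ needs
\[
\Omega\Big(\Phi\big(\ln^2(er)\ln(2m)\big)\Big)
\]
copies. This holds even if the unknown state is promised to have rank at most $r$.
\end{theorem}
\begin{proof}
Let $k$ be as in Eq.~\eqref{eq:Phi}, and put $A\coloneqq r/\sqrt{1+k}$ and $B\coloneqq1/(\lambda\eps^2+k)$. It suffices to prove the two lower bounds $cr\eps^{-2}\min\{\sqrt d,A\}$ and $cr\eps^{-2}\min\{\sqrt d,B\}$.

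For $r\ge2$, the first follows from Proposition~\ref{prop:inside}, because $\kappa\le1+k+r^2/d$. For $r=1$ it is at most $c/\eps^2$. This many copies are needed with any measurement, since $n$ copies of two pure states at distance $\eps$ have squared overlap $(1-\eps^2/4)^n$.

If $r>d/2$, then $A\ge\sqrt d/2$. If $k=r$, then $B\le\sqrt2A$. In these cases the second bound follows from the first. Otherwise $r\le d/2$ and $k\ge\ln(2m)/d$, and it follows from Proposition~\ref{prop:rotation}.
\end{proof}

\section{Algorithms for certification}\label{sec:algorithms}

In this section, $\sigma$ is any state of rank at most $r$, and $\rho$ is arbitrary. Fix an isometry $V\in\C^{d\times r}$ whose image contains the support of $\sigma$, and let $\Pi\coloneqq VV^\dag$. We call $\Tr((\one-\Pi)\rho)$ the \emph{leakage} of $\rho$. A test \emph{detects} a condition if it accepts $\sigma$ and rejects every state satisfying the condition, each with probability at least $0.9$. All the tests below are nonadaptive. Their gate counts are justified in Appendix~\ref{app:circuits}.

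We use classical shadows~\cite{HKP20} in the following form. Measuring one copy in a random Clifford basis yields a Hermitian matrix $\hat\rho$ such that, for every Hermitian $O$,
\begin{equation}\label{eq:shadow}
\E\hat\rho=\rho\qquad\text{and}\qquad\Var\Tr(O\hat\rho)\le3\fnorm O^2 .
\end{equation}

\subsection{Tests in Frobenius distance}

We start with a standard second-moment test (compare Ref.~\cite{CDVV14}).

\begin{lemma}\label{lem:norm-test}
Let $Y$ be a real random vector with mean $\mu$ and covariance $\Sigma$, where $\fnorm\Sigma\le s_0+|\mu|$. Then $O(s_0/\gamma^2+1/\gamma)$ samples of $Y$ distinguish $\mu=0$ from $|\mu|\ge\gamma$, with any desired constant probability of error.
\end{lemma}
\begin{proof}
Let $T$ be the inner product of two independent sample means, each of $n$ samples. Then $\E T=|\mu|^2$ and
\[
\Var T=\frac{2\mu^{\mathsf T}\Sigma\mu}n+\frac{\fnorm\Sigma^2}{n^2}\le\frac{2|\mu|^2(s_0+|\mu|)}n+\frac{(s_0+|\mu|)^2}{n^2}.
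\]
Compare $T$ with $\gamma^2/2$, and apply Chebyshev's inequality.
\end{proof}

Part (i) of the next lemma is the random basis test of Refs.~\cite{BCL20,CLO22}. Part (ii) implements only $j$ vectors of a random basis of the support.

\begin{lemma}\label{lem:frobenius}
Let $0<\zeta\le1$.
\begin{enumerate}
\item[(i)] The condition $\fnorm{\rho-\sigma}\ge\zeta$ can be detected with $O(\sqrt d/\zeta^2)$ copies and $\polylog(d)$ gates per copy.
\item[(ii)] For each integer $1\le j\le r$, the condition $\fnorm{\Pi\rho\Pi-\sigma}\ge\zeta$ can be detected with $O(r/(\sqrt j\,\zeta^2))$ copies and $jd\polylog(d/\zeta)$ gates per copy.
\item[(iii)] The condition in (ii) can also be detected with $O(r/\zeta^2)$ copies and $\polylog(d)$ gates per copy.
\end{enumerate}
\end{lemma}
\begin{proof}
For (iii), take $Y\coloneqq\Pi\hat\rho\Pi-\sigma$, which lies in a real space of dimension $r^2$. By Eq.~\eqref{eq:shadow}, its covariance has Frobenius norm at most $3r$. Apply Lemma~\ref{lem:norm-test}.

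For (ii), let $\Delta\coloneqq\Pi\rho\Pi-\sigma$ and $\nu^2\coloneqq\fnorm\Delta^2+(\Tr\Delta)^2$. Choose Haar-random orthonormal vectors $e_1,\dots,e_j$ in the image of $\Pi$. Put $p_l\coloneqq e_l^\dag\rho e_l$ and $q_l\coloneqq e_l^\dag\sigma e_l$. By Eq.~\eqref{eq:moments} and the bound $|\Tr\Delta^t|\le\nu^t$,
\begin{equation}\label{eq:PZ}
\E|p-q|^2=\frac{j\nu^2}{r(r+1)},\qquad\E|p-q|^4\le\frac{24j^2\nu^4}{r^4},\qquad\E|q|^2\le\frac{2j}{r^2}.
\end{equation}
Suppose that $\fnorm\Delta\ge\zeta$. By the Paley--Zygmund and Markov inequalities, with at least a constant probability both $|p-q|\ge\gamma\coloneqq c\sqrt j\,\zeta/r$ and $|q|\le s_0\coloneqq C\sqrt j/r$.

A round of the test draws the vectors and computes $q$. It accepts at once if $|q|>s_0$. Otherwise it repeatedly performs the measurement with operators $e_le_l^\dag$ and one complementary operator. Let $Y$ be the indicator vector of the first $j$ outcomes, minus $q$. Its covariance is at most $\operatorname{diag}(p)$, and so has Frobenius norm at most $|p|\le s_0+|p-q|$. Lemma~\ref{lem:norm-test} applies with $O(r/(\sqrt j\,\zeta^2))$ copies. We run a large constant number of rounds, each with a small enough constant error, and reject if any round rejects.

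For (i), run the same test on the whole space, with $r$ and $j$ both replaced by $d$. Draw the basis from a unitary $4$-design with diamond-norm error $d^{-10}$. The estimates in Eq.~\eqref{eq:PZ} then hold up to constant factors.
\end{proof}

\subsection{Tests for leakage}

The next test uses outcomes that are impossible under $\sigma$. We find them by volume sampling. The computation is of the kind used for unbiased regression in Ref.~\cite{DW17}.

\begin{lemma}\label{lem:volume}
For each integer $1\le j\le d-r$, leakage at least $\delta$ can be detected with $O((d-r)/(j\delta))$ copies and $jr\polylog(d/\delta)$ gates per copy.
\end{lemma}
\begin{proof}
For $T\subseteq[d]$ with $|T|=r+j$, let $A_T$ denote the restriction of a matrix $A$ to the rows in $T$. If $A$ has $b\le r+j$ columns, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\sum_T\det(A_T^\dag A_T)=\binom{d-b}{r+j-b}\det(A^\dag A).
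\end{equation}
Choose $T$ with probability $\det(V_T^\dag V_T)/\binom{d-r}j$. Let $E_T$ be the projector onto the vectors that are supported on $T$ and orthogonal to the image of $V$. It has rank $j$, and $E_T\sigma=0$.

Let $\phi\in\C^d$, and let $A$ be $V$ with $\phi$ appended as a column. The number $\phi^\dag E_T\phi$ is the squared distance from $\phi_T$ to the column space of $V_T$. Hence $\det(A_T^\dag A_T)=\det(V_T^\dag V_T)\,\phi^\dag E_T\phi$, with both sides zero if $V_T$ is rank deficient. Likewise, $\det(A^\dag A)=\phi^\dag(\one-\Pi)\phi$. Eq.~\eqref{eq:CB} with $b=r+1$ now shows that
\[
\E\,E_T=\frac j{d-r}\,(\one-\Pi).
\]
For each copy, draw a fresh $T$ and measure $\{E_T,\one-E_T\}$. Reject if the first outcome ever occurs.
\end{proof}

With very few gates, we instead use outcomes that are merely unlikely under $\sigma$. For pure targets, we examine the conditional state of a single qubit, an idea taken from Ref.~\cite{HPS24}.

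\begin{lemma}\label{lem:cheap-leak}
Leakage at least $\delta$ can be detected with $O(r/\delta^2)$ copies and $\polylog(d)$ gates per copy. If $r=1$, it can be detected with $O(1/(\delta^2\ln(1/\delta)))$ copies and $\polylog(d/\delta)$ gates per copy.
\end{lemma}
\begin{proof}
For the first claim, estimate $\Tr(\Pi\rho)$ by a sample mean, and use Eq.~\eqref{eq:shadow}.

Now let $\sigma=\psi\psi^\dag$. Apply a random Clifford operator $U$, and measure all but one qubit. Each outcome $y$ corresponds to a two-dimensional subspace. Let $e_y$ be a unit vector in that subspace orthogonal to $U\psi$, and define $\Gamma\coloneqq\E_U\sum_yU^\dag e_ye_y^\dag U$. Then $\Gamma\psi=0$, and we claim that
\begin{equation}\label{eq:Gamma}
\Gamma\succeq\tfrac13(\one-\psi\psi^\dag).
\end{equation}

To see this, fix $y$ and a unit vector $\phi\perp\psi$. Let $\psi_y,\phi_y\in\C^2$ be the components of $U\psi,U\phi$ in the subspace for $y$. Put $w\coloneqq|\psi_y|^2$ and
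\[
F\coloneqq w\,|e_y^\dag U\phi|^2=|\psi_y|^2|\phi_y|^2-|\psi_y^\dag\phi_y|^2 .
\]
For every $a>0$, we have $|e_y^\dag U\phi|^2\ge F(2/a-w/a^2)$. The Clifford group is a $3$-design~\cite{Web16,Zhu17}, so the right side has the same expectation as it does for Haar-random $U$. In that case $\E[F\mid U\psi]=w/(d-1)$, $\E w=2/d$, and $\E w^2=6/(d(d+1))$. Choosing $a=\E w^2/\E w$ gives the lower bound $\frac2{3(d-1)}$. Summing over the $d/2$ values of $y$ proves Eq.~\eqref{eq:Gamma}.

Measure the remaining qubit in a Haar-random basis. Let $e$ be the observed basis vector, and compute $x\coloneqq1-|e_y^\dag e|^2$. Let $\gamma\coloneqq\Tr(\Gamma\rho)$. Averaging over the relative phase of $e$, and then over $y$ and $U$, shows that $x$ has density
\[
2(1-\gamma)x+2\gamma(1-x)\qquad\text{on }[0,1].
\]
Here $\gamma=0$ if $\rho=\sigma$, and $\gamma\ge\delta/3$ if the leakage is at least $\delta$.

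Let $Y\coloneqq1/(x+\delta)$ and $\ell\coloneqq\ln(1/\delta)\ge4$. Direct integration gives
\[
\E_\gamma Y-\E_0Y=2\gamma\big((1+2\delta)\ln(1+1/\delta)-2\big)\ge\gamma\ell,\qquad\E_\gamma Y^2\le4\ell+2\gamma/\delta .
\]
Reject if the mean of $n$ samples of $Y$ exceeds $\E_0Y+\delta\ell/6$. By Chebyshev's inequality, the error probability is at most $C/(n\delta^2\ell)$, both for $\gamma=0$ and for $\gamma\ge\delta/3$.
\end{proof}

\subsection{Combining the tests}

\begin{theorem}\label{thm:upper}
Let $\eps$ be smaller than a universal constant, and let $g\ge0$. Every state of rank at most $r$ can be certified by a nonadaptive single-copy tester with $O(\Phi(g))$ copies and $(1+g)\polylog(d/\eps)$ gates per copy. For $g=0$, $\polylog(d)$ gates per copy suffice.
\end{theorem}
\begin{proof}
We may assume that $g\le rd$, so that $k=g/d$. Let $\zeta\coloneqq\eps/(2\sqrt r)$, and suppose that $\norm{\rho-\sigma}_1\ge\eps$. The matrix $\rho-\sigma$ has at most $r$ negative eigenvalues, and their sum is at most $-\eps/2$. Hence $\fnorm{\rho-\sigma}\ge\zeta$. If the minimum in Eq.~\eqref{eq:Phi} is $\sqrt d$, Lemma~\ref{lem:frobenius}(i) proves the theorem. Assume from now on that it is not.

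Let $\delta\coloneqq\eps^2/16$. If the leakage is less than $\delta$, the gentle measurement lemma gives $\norm{\rho-\Pi\rho\Pi}_1\le2\sqrt\delta=\eps/2$, and then $\fnorm{\Pi\rho\Pi-\sigma}\ge\zeta$. It therefore suffices to run one test for this last condition and one for leakage at least $\delta$.

For the first test, we use Lemma~\ref{lem:frobenius}(iii) if $k<1$, and Lemma~\ref{lem:frobenius}(ii) with $j=\lfloor k\rfloor$ otherwise. This takes $O(r^2/(\sqrt{1+k}\,\eps^2))$ copies.

The second test is needed only if $r<d$. If $k\le\lambda\eps^2$, we use Lemma~\ref{lem:cheap-leak}, which takes $O(r/(\lambda\eps^4))$ copies. Suppose instead that $k>\lambda\eps^2$. Then $g\ge r$, since otherwise
\[
\frac r{\sqrt{1+k}}+\frac1{\lambda\eps^2+k}\ge\frac r{\sqrt2}+\frac d{2r}\ge\sqrt d .
\]
We use Lemma~\ref{lem:volume} with $j=\min\{\lfloor g/r\rfloor,d-r\}$, which takes $O(r/(k\eps^2))$ copies. In both cases the cost is $O(r\eps^{-2}/(\lambda\eps^2+k))$, and all the circuits have the stated size.

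Finally, let $g=0$. If $\eps\ge1/d$, the circuits have $\polylog(d)$ gates. If $\eps<1/d$, the minimum in Eq.~\eqref{eq:Phi} is $\sqrt d$, and only Lemma~\ref{lem:frobenius}(i) is used.
\end{proof}

\section{Sample complexity with circuits of bounded size}\label{sec:circuits}

Let $n^*(G)$ be the least number of copies with which every state of rank at most $r$ can be certified, using adaptive single-copy measurements with $G$ gates each.

\begin{corollary}\label{cor:efficient}
Let $\eps$ be smaller than a universal constant. There is a fixed polynomial $P$ with the following properties.
\begin{enumerate}
\item[(i)] For $G\ge P(\ln(d/\eps))$,
\[
c\,\Phi\big(CG\ln^3d\big)\le n^*(G)\le C\,\Phi\big(G/P(\ln(d/\eps))\big).
\]
\item[(ii)] For $P(\ln d)\le G\le\sqrt d/\ln^3d$,
\[
n^*(G)\in\Theta\left(\min\left\{\frac{r\sqrt d}{\eps^2},\ \frac{r^2}{\eps^2}+\frac r{\lambda\eps^4}\right\}\right).
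\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. By Appendix~\ref{app:circuits}, the number $m$ of measurements with $G\le d^2$ gates satisfies $\ln(2m)\le CG\ln d$. The function $\Phi$ is nonincreasing, and is constant for $g\ge rd$. So Theorem~\ref{thm:lower} gives the lower bound in (i), in fact for every $G\ge1$. In the range of (ii), that bound has $k\le C/\sqrt d$. For such $k$, Eq.~\eqref{eq:Phi} is within a constant factor of $\Phi(0)$.
\end{proof}

For verification, a depolarized target is itself a state that must be rejected. No rotation is needed, and the term $\sqrt d$ disappears.

\begin{theorem}\label{thm:pure}
Let $\delta$ be smaller than a universal constant, and define
\[
\Psi(g)\coloneqq\frac1{\delta\,\big(\delta\ln(1/\delta)+\min\{g/d,1\}\big)} .
\]
Every pure state can be verified by a nonadaptive single-copy tester with $O(\Psi(g))$ copies and $(1+g)\polylog(d/\delta)$ gates per copy. Conversely, fix any set of $m$ measurements. With probability at least $0.9$, a Haar-random pure state requires $\Omega(\Psi(\ln(2m)))$ copies to verify with adaptive single-copy measurements from this set.

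In particular, if $\delta\ge1/\sqrt d$ and $G$ is in the range of Corollary~\ref{cor:efficient}(ii), the worst-case sample complexity with $G$ gates per copy is $\Theta(1/(\delta^2\ln(1/\delta)))$.
\end{theorem}
\begin{proof}
For a pure target, the leakage equals the infidelity. For the upper bound, use Lemma~\ref{lem:cheap-leak} if $g/d\le\delta\ln(1/\delta)$, and Lemma~\ref{lem:volume} with $j=\min\{\lceil g\rceil,d-1\}$ otherwise.

For the lower bound, the state $\sigma_{2\delta}$ has infidelity at least $\delta$. By Lemmas~\ref{lem:outside} and~\ref{lem:chain}, distinguishing it from $\sigma$ takes at least $c\,\delta^{-1}/(\delta\ln(1/\delta)+\ln(2m)/d)$ copies. When $\ln(2m)>d$, we use instead the bound $c/\delta$. This holds for any measurement, because $n$ copies of the two states have fidelity at least $(1-2\delta)^n$. The last claim follows since $\ln(2m)/d\le C\delta$ in the stated range.
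\end{proof}

The hard targets need not be much more complex than the measurements. Given $G$ and $\delta$, we may take $d$ of order $(G/\delta)\ln(G/\delta)$. The lower bound $\Omega(1/(\delta^2\ln(1/\delta)))$ then applies to states that can be prepared with $(G/\delta)\polylog(G/\delta)$ one- and two-qubit gates.

We close by showing that the lower bound fails under two relaxations of the model. First, suppose that $t=\lceil1/\delta\rceil$ copies may be measured jointly. If $\rho$ has infidelity at least $\delta$, then $\rho^{\otimes t}$ has fidelity at most $1/e$ with $\sigma^{\otimes t}$. By Eq.~\eqref{eq:shadow}, a constant number of Clifford measurements on such blocks detects this. So joint measurements give a nearly quadratic advantage for efficient verification, although they give none when circuit size is unrestricted. Second, suppose that the vector $e_y$ in Lemma~\ref{lem:cheap-leak} may be computed for free after $y$ is observed. Measuring the last qubit along $e_y$ then verifies the target from $O(1/\delta)$ copies, by Eq.~\eqref{eq:Gamma}. For most targets, Theorem~\ref{thm:pure} shows that no small single-copy circuit can take the place of this lookup.

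\section{Open problems}

Our bounds are worst-case over targets of a given rank. It would be interesting to have a version for each spectrum, with a Haar-random eigenbasis, in the spirit of the instance-optimal bounds in Refs.~\cite{CLO22,CHLL22}. We have also seen that efficient joint measurements attain the optimal rate for pure targets. Can circuits of size polynomial in $r$, $1/\eps$, and $\log d$ attain the rate $r/\eps^2$ for every rank, and what is the tradeoff when only $t$ copies are measured together? Finally, how does the sample complexity decrease when a bounded number of bits may be looked up during each measurement?

\appendix

\section{Counting and compiling circuits}\label{app:circuits}

\paragraph{Counting.}
A circuit with $G$ gates touches at most $2G$ ancillas, and we may assume that all its qubits are measured. There are thus at most $(C(\log d+G)^2)^G$ measurements with $G$ gates. For $G\le d^2$, this gives $\ln(2m)\le CG\ln d$. By the principle of deferred measurement, the model includes intermediate measurements and classical control, as long as the control logic is counted among the gates. Continuous gate sets change little. Rounding each two-qubit gate to a net of precision $c/(nG)$ changes the acceptance probability by an arbitrarily small constant, and adds $O(G\ln(nG))$ to $\ln m$.

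\paragraph{Compiling.}
A Clifford operator has an exact circuit with $O(\log^2d)$ gates. A unitary $4$-design with diamond-norm error $d^{-10}/2$ is given by random circuits with $\polylog(d)$ two-qubit gates~\cite{BHH16}. The Solovay--Kitaev theorem compiles these into Clifford$+T$ circuits of size $\polylog(d)$, with total error $d^{-10}$. In Lemma~\ref{lem:frobenius}(i), the tester computes $q$ from the compiled circuit, so the size does not depend on $\zeta$.

A unit vector with $b$ nonzero entries can be prepared with $O(b\log d)$ one- and two-qubit gates~\cite{GH21}. To measure the projector onto it, we undo the preparation, record in an ancilla whether the register is zero, and redo the preparation. For mutually orthogonal vectors these measurements commute, so they may be applied in sequence. The measurement in Lemma~\ref{lem:frobenius}(ii) therefore takes $O(jd\log d)$ gates.

In Lemma~\ref{lem:volume}, if $j\le r$ we test the $j$ vectors of an orthonormal basis for the image of $E_T$. If $j>r$, we first test whether the standard basis label lies in $T$, and then test the $r$ vectors of an orthonormal basis for the column space of $V_T$. The outcome $E_T$ corresponds to passing the first test and failing all the others. Each vector has at most $r+j$ nonzero entries. The cost is $O(\min\{j,r\}(r+j)\log d)=O(jr\log d)$ gates.

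Finally, consider a test with $n$ copies from Lemma~\ref{lem:frobenius}(ii), \ref{lem:volume}, or~\ref{lem:cheap-leak}. We run it with ideal error probability at most $0.05$, and compile each circuit to diamond-norm error $1/(100n)$. This changes the acceptance probability by at most $0.01$. Since $n$ is polynomial in $d$ and in the inverse accuracy, the Solovay--Kitaev theorem gives the polylogarithmic factors stated in those lemmas.

\end{document}
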